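\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\sB}{{\mathsf B}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\odds}{\mathop{\mathrm{odds}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\def\QED{\mbox{\rule[0pt]{1.3ex}{1.3ex}}}
\newenvironment{proof}{{\quad\it Proof:\,}}{\hfill\QED\par}
\newenvironment{proof-of}[1]{{\quad\it Proof of #1:\,}}{\hfill\QED\par}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Minimum-Energy Switching of Long Monotone Feedback Loops Using Nested Pulse Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A bistable genetic circuit can be switched by one temporal pulse, and for monotone models the best pulse under an energy budget is given by a static program. This leaves open how much energy is needed when every control signal is allowed. We answer this question for feedback loops of $n$ non-identical, first-order, sigmoidal stages with two uniformly stable equilibria and one input. For large $n$ and deadlines $T$ between linear and exponential in $n$, we determine the minimal switching energy over all nonnegative measurable signals up to a factor of order $\ln T$. The answer is a scalar recursion computed from two step responses, and it also produces a near-optimal train of pulses. It follows that a single pulse can waste a factor of order $n/\ln n$. We then consider generalized repressilators with a uniform noise margin and independent, identically distributed genes with nondegenerate production rates. For deadlines $n^s$ with $s>3/2$, the two switching directions cost $n^{\chi+o(1)}$ and $n^{\chi+1/2+o(1)}$ in probability, whereas single pulses cost $n^{1/2+o(1)}$ and order $n$. The exponent $\chi\in[1/4,0.365)$ depends neither on the kinetics nor on the distribution of the parameters.
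\end{abstract}

\section{Introduction}

Positive feedback loops are the standard memory elements of synthetic biology. The genetic toggle switch~\cite{gardner} is a loop of two repressors, and the generalized repressilator~\cite{strelkowa} with an even number of genes is its longer relative. Writing to such a memory means moving the state between two stable equilibria with an inducer. The inducer burdens the cell, so the integral of the control signal, called its energy, should be small.

Sootla, Mauroy and Ernst~\cite{sme} studied the tradeoff between energy and time for monotone systems driven by a single pulse
\begin{equation}\label{eq:pulse}
u(t)=\mu\,1_{[0,\tau]}(t).
\end{equation}
Using the Koopman operator, they reduced the choice of $(\mu,\tau)$ to a static program and applied it to a generalized repressilator. They also asked whether pulses form a rich enough class. Their arguments in favor of pulses concern feasibility, and minimum time in the absence of a budget. With a budget, admissible signals are no longer dominated by one constant signal, and monotonicity alone does not identify a best one.

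In this paper, we remove the restriction~\eqref{eq:pulse} for long loops of first-order sigmoidal stages with uniformly stable equilibria. The stages may all be different. The relevant quantity turns out to be the difference $S_k$ between the times that a falling and a rising step need to cross $k$ stages. When $S_k$ is positive, the gaps between pulses shrink, and the loop fills them at no cost. When $S_k$ is negative, short pulses disappear. A good signal uses each rise of $S_k$ to merge pulses into groups that survive the next fall.

Our main result (Theorem~\ref{thm:main}) states that no measurable signal beats this strategy by more than a logarithmic factor, for deadlines between linear and exponential in the loop length $n$. It has three consequences. First, if both switching directions meet our assumptions, the product of their energies is at least of order $n/\ln T$, where $T$ is the deadline. Second, there are repressilators for which a pulse needs energy of order $n$, although order $\ln n$ suffices. Third, a polynomial loss is typical. For random repressilators with a uniform noise margin, the minimal energy follows a power law with a universal exponent (Theorem~\ref{thm:random}). All these results are asymptotic in $n$, and we bound the exponent without computing it.

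\emph{Related Work.} Pulse-based switching of monotone systems~\cite{angeli} was developed in~\cite{shaping,sme,uncertain}. Optimality of simple signals among all inputs is known for some monotone problems with pointwise constraints~\cite{drummond,taghavian}, and optimal impulses for scalar bistable equations are studied in~\cite{nadin}. We are not aware of an earlier estimate of the minimal switching energy of a long loop over all inputs. Transients in such loops have been described by moving fronts, through simulations and reduced models, in~\cite{upo,horikawa,lohmann}. The picture of pulses that widen or shrink because their two edges travel at different speeds comes from this literature. Here we justify it for the differential equations, in the presence of an arbitrary input. For bistable reaction-diffusion equations, fragmenting the initial datum is known to help invasion in some cases~\cite{ahr,adhr}. A different merging process for intervals is analyzed in~\cite{balister}.

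Several of our tools are borrowed. Trading an additive error for a shift of a front is the method of Fife and McLeod~\cite{fife}. Our recursion is a nonlinear relative of the maximin recurrences in~\cite{li}, and the survival property of our pulse trains resembles Newhouse's notion of thickness~\cite{newhouse}.

\emph{Outline of the Paper.} Section~\ref{s:prel} introduces the loops and their step responses. Section~\ref{s:prob} states the problem and the main result, which is proved in Section~\ref{s:proof}. Section~\ref{s:app} treats the generalized repressilator. Auxiliary proofs are collected in the appendices.

\section{Preliminaries}\label{s:prel}

\subsection{Monotone Feedback Loops}
Consider the system
\begin{equation}\label{sys}
\begin{aligned}
\dot x_1&=\gamma_1\,(g_1(x_n)-x_1)+u,\\
\dot x_i&=\gamma_i\,(g_i(x_{i-1})-x_i),\qquad i=2,\dots,n,
\end{aligned}
\end{equation}
with $x(0)=0$, $\gamma_i>0$ and an integrable control signal $u\ge0$. Each $g_i:[0,\infty)\to[0,\infty)$ is Lipschitz, nondecreasing and strictly increasing on $[0,1]$, with $g_i(0)=0$ and $g_i(1)=1$. Thus the system is monotone, and its two equilibria of interest are normalized to $0$ and $\mathbf 1=(1,\dots,1)$.

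Indices of parameters and states are read modulo $n$. Stage $k$ acts on signals $v:\R\to[0,\infty)$ by
\[
(G_kv)(t)=\int_0^\infty\gamma_ke^{-\gamma_ks}\,g_k(v(t-s))\,ds .
\]
This operator preserves order and commutes with time shifts. Extending $x$ and $u$ by zero to $t<0$, we can write~\eqref{sys} as
\begin{equation}\label{eq:int}
x_k=G_kx_{k-1}+1_{k\equiv1}\,\tilde u,\quad
\tilde u(t)=\int_0^\infty e^{-\gamma_1s}u(t-s)\,ds .
\end{equation}

\subsection{Step Responses}
Let $\phi_0^+$ be the unit step with $\phi_0^+(0)=1/2$, let $\phi_0^-=1-\phi_0^+$, and set $\phi_k^\pm=G_k\phi_{k-1}^\pm$ for all $k\ge1$. These are the responses of the open chain obtained by repeating the loop periodically. Let $t_k^\pm$ be the unique time at which $\phi_k^\pm=1/2$. We define the stage delays, the centered profiles and \emph{the delay mismatch} by
\[
d_k^\pm=t_k^\pm-t_{k-1}^\pm,\quad
\psi_k^\pm=\phi_k^\pm(\cdot+t_k^\pm),\quad
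S_k=t_k^--t_k^+ .
\]
\emph{The mirror loop} has the nonlinearities $1-g_i(1-v)$ on $[0,1]$, extended by the constant $1$. It describes the evolution of $1-v$ for signals $v$ with values in $[0,1]$, and it exchanges $t_k^+$ and $t_k^-$.

\section{Minimum-Energy Switching Problem}\label{s:prob}

\subsection{Problem Formulation and Discussion}
Fix $B\ge2$ and $\rho\in(0,1)$. We make the following assumptions for every $i$.
\begin{enumerate}
\item[{\bf A1.}] We have $1/B\le\gamma_i\le B$. The function $g_i$ is bounded by $B$ and $B$-Lipschitz. On $[0,1]$ it is $C^2$, with $g_i'\ge1/B$ and $|g_i''|\le B$.
\item[{\bf A2.}] For $v\in(0,1)$ and $z=g_i(v)$,
\[
v(1-v)\,g_i'(v)\ge z(1-z)\bigl(1+z(1-z)/B\bigr).
\]
\item[{\bf A3.}] There are weights $\theta_i^0,\theta_i^1\in[1/B,B]$ such that $g_i'(0)\theta_{i-1}^0\le\rho\theta_i^0$, and $g_i'(v)\theta_{i-1}^1\le\rho\theta_i^1$ for $v=1$ and almost all $v>1$.
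\end{enumerate}
Assumption A1 makes the stages uniformly regular. Assumption A2 says that $g_i$ is sigmoidal, in the sense that it expands the coordinate $\ln(v/(1-v))$. It holds for Hill functions with exponent greater than one (Appendix~\ref{app:hill}). Assumption A3 says that both equilibria are stable, and that overshoots decay, uniformly in $n$. The mirror loop inherits A1--A3. In Sections~\ref{s:prob} and~\ref{s:proof}, the letters $C$ and $c$ denote positive constants that depend only on $B$ and $\rho$ and may change from line to line.

\emph{Problem 1. Switching before a deadline.} We say that $u$ switches the loop by time $T$ if $x_i(t)\ge1/2$ for all $i$ and all $t\ge T$, and $x(t)\to\mathbf 1$. Compute the infimum $\cE(T)$ of $\|u\|_1$ over all such signals $u\ge0$.

We write $\cE_{\rm p}(T)$ for the infimum over pulses~\eqref{eq:pulse}. The function $\cE$ describes the same kind of tradeoff as in~\cite{sme}, with time as the constraint and energy as the objective. The target differs from the isostable used there, since an isostable depends on a normalization that has no canonical choice as $n$ varies.

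\subsection{A Solution Using a Static Recursion}
The following picture motivates our definition. A signal that is high on $[\alpha,\beta]$ arrives at stage $k$ as a signal that is high on approximately $[\alpha+t_k^+,\beta+t_k^-]$. A pulse of length $L$ therefore lives as long as $S_k\ge-L$, and a gap closes when $S_k$ reaches its length.

\begin{defn}
\emph{The bridging function} with horizon $T$ is
\[
H(L)=\max\{S_k:\ 0\le k\le T,\ S_i\ge-L\text{ for all }i\le k\}.
\]
For $a>0$, let $\Lambda_a(1)=a$ and, for $m\ge2$,
\begin{equation}\label{eq:rec}
\Lambda_a(m)=\max_{1\le j\le m/2}\bigl\{\Lambda_a(j)+H(\Lambda_a(j))+\Lambda_a(m-j)\bigr\}.
\end{equation}
\emph{The pulse count} is $\nu(a,b)=\min\{m:\Lambda_a(m)\ge b\}$.
\end{defn}

The function $H$ is nonnegative and nondecreasing on $[0,\infty)$. The recursion comes with sets $A_m$. We take $A_1=[0,a]$, and for an optimal $j$ in~\eqref{eq:rec} we let $A_m$ consist of $A_j$, a gap of length $H(\Lambda_a(j))$ and a translate of $A_{m-j}$. Thus $A_m$ consists of $m$ intervals of length $a$, and its convex hull is $[0,\Lambda_a(m)]$.

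\begin{thm}\label{thm:main}
Under Assumptions A1--A3, there is $C=C(B,\rho)$ such that, for $n\ge C$ and $Cn\le T\le e^{n/C}$,
\[
\frac1C\,\nu(\ln T,n)\ \le\ \cE(T)\ \le\ C\,\nu(\ln T,n)\,\ln T .
\]
The upper bound is achieved by a train of at most $C\nu(\ln T,n)$ pulses of magnitude $\gamma_1$.
\end{thm}

The lower bound allows signals of any magnitude and shape, acting over any number of laps of the loop. The train in the upper bound is supported on a neighborhood of a set $A_m$. Once $H$ is tabulated, it is found with $O(n^2)$ operations.

\subsection{Is a Single Pulse Enough?}
The same function $H$ describes what one pulse can do.

\begin{prop}\label{prop:pulse}
Under the premise of Theorem~\ref{thm:main}:\\
(i) $L+H(L)\ge n/C$ for $L=C(\cE_{\rm p}(T)+\ln T)$;\\
(ii) if $L>0$ and $L+H(L)\ge Cn$, then $\cE_{\rm p}(T)\le C(L+\ln T)$.
\end{prop}

A pulse thus gains $H(L)$ only once, while the recursion~\eqref{eq:rec} collects such a gain at every scale. We quantify the difference in Section~\ref{s:app}.

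Consider also the reverse switch from $\mathbf1$ to $0$, by an input of the opposite sign at stage $1$ or stage $2$. In the variables $1-x_i$ this is again a system of the form~\eqref{sys}. Let $\cE^-(T)$ be its minimal energy. The next result shows that a long loop cannot be cheap to switch in both directions.

\begin{cor}\label{cor:recip}
If both directions satisfy the premise of Theorem~\ref{thm:main}, then $\cE(T)\,\cE^-(T)\ge n/(C\ln T)$.
\end{cor}

\section{Proof of the Main Result}\label{s:proof}

\subsection{Properties of the Recursion and of the Fronts}
We put $W_a(m)=\Lambda_a(m)+H(\Lambda_a(m))$, $M_k=\max_{i\le k}S_i$ and $D_k=\max_{i\le k}(-S_i)$. For $x\ge0$, an \emph{$x$-block} of $A_m$ is the convex hull of a maximal run of consecutive intervals separated by gaps of length at most $x$. The following lemma is purely combinatorial and is proved in Appendix~\ref{app:rec}.

\begin{lem}\label{lem:rec}
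For any sequence $S$ with $S_0=0$ and any finite horizon, the following statements hold.\\
(i) $\Lambda_a(j+j')\ge W_a(j)+\Lambda_a(j')$ for $j\le j'$. Moreover, $\Lambda_a(m+1)\ge\Lambda_a(m)+a$, the function $W_a$ is superadditive, and $W_a(m)\le\Lambda_a(2m)$. The number $\nu(a,b)$ is at most $\lceil b/a\rceil$ and depends only on the values of $H$ on $[a,b)$.\\
(ii) For $a\le b\le b'$,
\[
\tfrac18\,\nu(a,b)\,\nu(b,b')\le\nu(a,b')\le\nu(a,b)\,\nu(b,b').
\]
(iii) Changing the terms $S_k$, $k\ge1$, by at most $a$ changes $\nu(a,b)$ by a factor of at most $2$.\\
(iv) Let $k^*$ attain the maximum defining $H(\Lambda_a(m))$. For $1\le k\le k^*$, every $M_{k-1}$-block of $A_m$ has length at least $D_k$. The only $M_{k^*}$-block is $[0,\Lambda_a(m)]$.\\
(v) If $\nu^-$ is computed from $-S$, then $\nu(a,b)\,\nu^-(a,b)\ge b/(2a)$.
\end{lem}

Next we show that steps stay sharp along an arbitrarily long chain. Let $\odds(y)=y/(1-y)\in[0,\infty]$ and $\lambda=1/(4B^2)$.

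\begin{lem}\label{lem:front}
Under Assumptions A1--A3:\\
(i) $\odds\psi_k^\pm(t\pm\sigma)\ge e^{\lambda\sigma}\odds\psi_k^\pm(t)$ for $\sigma\ge0$. In particular, $\psi_k^\pm(\mp\sigma)\le e^{-\lambda\sigma}$ and $\psi_k^\pm(\pm\sigma)\ge1-e^{-\lambda\sigma}$.\\
(ii) $|d_k^\pm|\le C$.\\
(iii) $t_k^\pm-t_j^\pm\ge c(k-j)-C$ for $k\ge j$.
\end{lem}
\begin{proof}
By mirror symmetry, we only treat the sign $+$.

(i) The case $k=0$ is clear. For $k\ge1$, the function $y=\phi_k^+$ vanishes for $t\le0$ and lies in $(0,1)$ for $t>0$. It suffices to show that $\dot y\ge\lambda y(1-y)$ for $t>0$. This holds for $\phi_1^+=1-e^{-\gamma_1t}$. Assume it for $k-1$ and put $z=g_k(\phi^+_{k-1})$. By A2,
\[
\dot z\ge\lambda z(1-z)\bigl(1+z(1-z)/B\bigr).
\]
Let $r=\lambda/\gamma_k\le1/(4B)$ and $q=z-y-ry(1-y)$. We need $q\ge0$. Since $y\le(1-e^{-\gamma_kt})z$, we have $q>0$ for small $t>0$. At a first zero of $q$ we would have $\dot y=\lambda y(1-y)$ and
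\[
\frac{z(1-z)}{y(1-y)}=1+r(1-2y)-r^2y(1-y)\ge1-r .
\]
It would follow that
\begin{align*}
\dot q&=\dot z-\dot y\,(1+r(1-2y))\\
&\ge\lambda y^2(1-y)^2\bigl((1-r)^2/B-r^2\bigr)>0,
\end{align*}
which is impossible at a first zero.

(ii) By (i), the function $G_k\psi_{k-1}^+$ is at most $Be^{-\lambda\sigma}$ at time $-\sigma$, and at least $1-Be^{-\lambda\sigma/2}-e^{-\sigma/(2B)}$ at time $\sigma$. It equals $1/2$ at time $d_k^+$.

(iii) By A1 and A3, a small constant $r\le1/(4B)$ satisfies $g_i(r\theta^0_{i-1})\le r\theta_i^0$ for all $i$. By (i), $\psi_j^+(t)\le r\theta_j^0+e^{2B^2(t+C)}$. Each stage preserves a bound of this form and multiplies the exponential term by at most $B\gamma_i/(\gamma_i+2B^2)\le1/2$. At stage $k$ and time $t=t_k^+-t_j^+$ we get $1/2\le1/4+2^{j-k}e^{2B^2(t+C)}$.
\end{proof}

By (iii), there is a constant $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq:lap}
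t_k^--t_j^-\ge c_0n\quad\text{whenever }k-j\ge n-1 .
\end{equation}

\subsection{From Signals to Intervals}
Let $\ell$ be a large number and $\varepsilon=e^{-\lambda\ell/2}$. Let $U$ be a finite union of closed, possibly unbounded, intervals. Its \emph{envelope} at stage $k$ is
\[
Y_k[U](t)=\max_{[\alpha,\beta]}\min\{\psi_k^+(t-\alpha-\ell),\ \psi_k^-(t-\beta+\ell)\},
\]
where the maximum runs over the components of $U$, and $Y_k[\emptyset]=0$. The envelope increases with $U$. By Lemma~\ref{lem:front}, the term of a component exceeds $\varepsilon$ only on its \emph{core} $(\alpha+\ell/2,\beta-\ell/2)$. We call $t$ \emph{deep} in $U$ if $[t-2\ell,t+2\ell]\subset U$.

Put $\theta_k(y)=(1-y)\theta_k^0+y\theta_k^1$. For a function $\eta>0$, we say that a signal $v\ge0$ is \emph{$(k,U,\eta)$-bounded} if
\[
v\le Y_k[U]+\theta_k(Y_k[U])\,\eta\quad\text{on }\R .
\]

\begin{lem}\label{lem:step}
Assume A1--A3 and let $\rho'=(1+\rho)/2$. There are constants $\kappa,\delta\in(0,1/(8B)]$ and $C_1,\ell_0$ with the following property. Let $\ell\ge\ell_0$ and let $v$ be $(k-1,U,\eta)$-bounded. Suppose that $\ln\eta$ is $\kappa$-Lipschitz, that $\eta\le\varepsilon^{-1/4}$, and that $\eta(t)\le\delta$ unless $t$ is deep in $U$. For each component $I=[\alpha,\beta]$ of $U$ with $|I|>\ell$, take $\sigma_I\ge0$ such that $\sigma_I\ge C_1\eta(t)$ for all $t\in I$ that are not deep, and put
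\begin{equation}\label{eq:move}
I'=[\alpha+d_k^+-\sigma_I,\ \beta+d_k^-+\sigma_I].
\end{equation}
If a finite union $U'$ of closed intervals contains all the $I'$, then $G_kv$ is $(k,U',\rho'\eta+C_1\varepsilon)$-bounded.
\end{lem}
\begin{proof}
Put $w=Y_{k-1}[U]$, $z=g_k(w)$, $y=G_kw$ and $Y'=Y_k[U']$. We first claim that
\begin{multline*}
g_k(w+\theta_{k-1}(w)\eta)\\
\le z+\bigl[\rho\theta_k(z)+Cz(1-z)+C(1-z)\eta\bigr]\eta .
\end{multline*}
If $w\le1/2$, then $g_k'\le g_k'(0)+B(w+B\eta)$ on $[w,w+B\eta]$. By A3, the increment of $g_k$ is at most $(\rho\theta_k^0+Cw+C\eta)\eta$, and we use $w\le Bz$ and $1-z\ge1/(2B)$. If $w>1/2$, then $g_k'\le\rho\theta_k^1/\theta^1_{k-1}+B(1-w)$ on $[w,\infty)$. The increment is at most $(\rho\theta_k^1+C(1-w))\eta$, and we use $1-w\le B(1-z)$ and $z\ge1/(2B)$. This proves the claim.

We now average it at the times $t-s$ with the density $\gamma_ke^{-\gamma_ks}$. Since $\kappa\le1/(8B)$, the averages of $\eta^2$ and $\eta^4$ are at most twice their values at $t$, and the average of $|\eta-\eta(t)|$ is at most $2B\kappa\eta(t)$. The function $\theta_k$ is affine, so the Cauchy--Schwarz and Jensen inequalities give
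\begin{multline}\label{eq:lin}
G_kv\le y+\bigl[\rho\theta_k(y)+C\kappa\\
+C\sqrt{y(1-y)}+C\eta\sqrt{1-y}\bigr]\eta ,
\end{multline}
with $C$ independent of $\kappa$, $\delta$ and $\ell$. Let $c_1=(1-\rho)/(8B)$, so that $\rho\theta_k+4c_1\le\rho'\theta_k$. Choose $\kappa$ with $C\kappa\le c_1$, and $C_2$ with $C\sqrt x\le c_1+C_2x$ for all $x\ge0$. Then choose $\delta$ with $C\delta\le c_1$ and $BC_2\delta\le c_1$. We take $\ell_0\ge2\sup|d_k^\pm|$. Now fix $t$.

\emph{Case 1: $t$ is deep in $U$.} Then $w\ge1-\varepsilon$ on $[t-\ell/2,t]$, so $1-y(t)\le C\varepsilon$. Also $Y'(t)\ge1-\varepsilon$. Hence $y\le Y'+\varepsilon$ at $t$, and the bracket in~\eqref{eq:lin} is at most $\rho\theta_k(Y')+c_1+C\varepsilon^{1/4}$. This is at most $\rho'\theta_k(Y')$ if $\ell_0$ is large.

\emph{Case 2: $t$ is not deep.} Then $x=C_2\eta(t)\le1/2$. Let $\bar y=y+xy(1-y)$, evaluated at $t$. By~\eqref{eq:lin} and the choice of constants,
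\[
G_kv(t)\le\bar y+\rho'\theta_k(\bar y)\eta(t).
\]
The right side is a nondecreasing, $2$-Lipschitz function of $\bar y$, and $\bar y$ is such a function of $y$. It thus suffices to prove that $\bar y\le Y'(t)+C\varepsilon$.

Distinct cores are more than $\ell$ apart, so $[t-\ell,t]$ meets at most one of them. If it meets none, then $y(t)\le C\varepsilon$ and we are done. Otherwise it meets the core of a component $I=[\alpha,\beta]$ with $|I|>\ell$. On $[t-\ell,t]$, the function $w$ exceeds the term of $I$ by at most $\varepsilon$. Since $G_k$ preserves order, $y(t)\le y_I+C\varepsilon$, where
\[
y_I=\min\{\psi_k^+(t-\alpha-\ell-d_k^+),\ \psi_k^-(t-\beta+\ell-d_k^-)\}.
\]
If $t\notin I$, then $y_I\le\varepsilon$. If $t\in I$, Lemma~\ref{lem:front}(i) gives $\odds Y'(t)\ge e^{\lambda C_1\eta(t)}\odds y_I$. The map $y\mapsto y+xy(1-y)$ multiplies odds by at most $(1+x)/(1-x)\le e^{3x}$. For $C_1\ge3C_2/\lambda$ we obtain $Y'(t)\ge y_I+xy_I(1-y_I)\ge\bar y-C\varepsilon$.
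\end{proof}

A first consequence is that the chain forgets the shape of a step.

\begin{lem}\label{lem:forget}
Assume A1--A3 and let $\zeta\in(0,1/2]$. There are $\delta_0,C_\zeta>0$, depending only on $\zeta$, $B$ and $\rho$, with the following property. Let $v:\R\to[0,1]$ be within $\delta_0$ of $\phi_0^\pm$ outside $[-R,R]$. If $(G_k\cdots G_{j+1}v)(t)\in[\zeta,1-\zeta]$, then $|t-(t_k^\pm-t_j^\pm)|\le R+C_\zeta$.
\end{lem}
\begin{proof}
Consider the sign $+$. We have $v\le\psi_j^+(\cdot+R')+\delta_0$ with $R'=R+\lambda^{-1}\ln(1/\delta_0)$. Hence $v$ is $(j,U,B\delta_0)$-bounded for $U=[-R'-\ell,\infty)$. We apply Lemma~\ref{lem:step} $k-j$ times with constant errors $\eta$ and $\sigma_I=C_1\eta$, and then let $\ell\to\infty$. The errors decay geometrically, so
\[
G_k\cdots G_{j+1}v\le\psi_k^+(\cdot-t_k^++t_j^++R'+C\delta_0)+C\delta_0 .
\]
For $C\delta_0\le\zeta/2$, Lemma~\ref{lem:front}(i) gives the lower bound on $t$. The upper bound follows in the same way from the mirror loop, applied to $1-v$ with a left half-line. The sign $-$ is symmetric.
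\end{proof}

Taking $v=\phi_0^\pm$ and using periodicity, we obtain
\begin{equation}\label{eq:add}
|S_{j+k}-S_j-S_k|\le C\quad\text{whenever $n$ divides $j$}.
\end{equation}
This allows us to change the horizon, which we indicate by a subscript.

\begin{lem}\label{lem:hor}
For $N\ge n$ and $1\le a\le n$, we have $H_N\le H_{2N}\le4H_N+C$ and $\nu_{2N}(a,n)\le\nu_N(a,n)\le C\nu_{2N}(a,n)$.
\end{lem}
\begin{proof}
We may take $N$ to be an integer. The two bridging functions agree on $[0,D_N)$, and $H_N=M_N$ on $[D_N,\infty)$. By~\eqref{eq:add} with $j=n\fl{N/n}$, we have $M_{2N}\le4M_N+C$. This proves the first claim.

Let $b=\min\{n,\max\{a,D_N\}\}$. Then $\nu(a,b)$ is the same for both horizons. If $b<n$, then $\nu(b,n)$ is within a constant factor of $1+n/(b+M_N)$ for both horizons. The second claim follows from Lemma~\ref{lem:rec}(ii).
\end{proof}

In the rest of this section we work with an integer horizon $N\ge n$ within a constant factor of $T$, as Lemma~\ref{lem:hor} permits. We set
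\[
\ell=(16/\lambda)\ln N,\qquad\varepsilon=N^{-8},\qquad\eta_*=N^{-2}.
\]
For large $n$, we have $\rho'\eta_*+C_1\varepsilon\le\eta_*\le\delta/2$ and $2C_1\eta_*\le1/(2N)$.

\subsection{The Upper Bounds}
We take $N=\fl{cT}$ with a small constant $c$. Let $C_3=1+\sup|d_k^\pm|$.

\begin{lem}\label{lem:upper}
If $W_a(m)\ge4C_3n$, then a train of at most $m$ pulses of magnitude $\gamma_1$ and total duration at most $m(a+2\ell+2)$ switches the loop by time $T$.
\end{lem}
\begin{proof}
Let $A=A_m+\ell+1$, let $y_0$ be the indicator of the closed $(\ell+1)$-neighborhood of $A$, and take $u=\gamma_1y_0$. Then $\tilde u=G_1y_0$. Defining $y_k=G_ky_{k-1}$, we get $x_k\ge y_k$ for all $k\ge1$ from~\eqref{eq:int}.

Let $V_0$ be the open $1$-neighborhood of $A$ and $U_0=\R\setminus V_0$. In the mirror loop, $1-y_0$ is $(0,U_0,\eta_*)$-bounded. We apply Lemma~\ref{lem:step} repeatedly to the mirror loop with $\sigma=1/(2N)$, and let $U_k$ be the union of the moved components. Then $y_k\ge1-\varepsilon-B\eta_*$ on $V_k=\R\setminus U_k$. If $V_{k-1}$ contains a nonempty interval $(s,s')$, each component of $U_{k-1}$ lies on one side of it. The mirror loop exchanges $d_k^+$ and $d_k^-$, so
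\begin{equation}\label{eq:gap}
(s+d_k^++\sigma,\ s'+d_k^--\sigma)\subset V_k .
\end{equation}

Let $r_k=1-k/(2N)$, and let $k^*\le N$ be as in Lemma~\ref{lem:rec}(iv). We claim that, for $k\le k^*$ and every $M_k$-block $[\alpha,\beta]$ of $A$,
\begin{equation}\label{eq:block}
(\alpha+t_k^+-r_k,\ \beta+t_k^-+r_k)\subset V_k .
\end{equation}
This holds for $k=0$. Assume it for $k-1$. The intervals involved are nonempty by Lemma~\ref{lem:rec}(iv), so~\eqref{eq:gap} yields~\eqref{eq:block} at stage $k$ for all $M_{k-1}$-blocks. If $M_k>M_{k-1}$, then $M_k=S_k$. The intervals of two consecutive blocks then overlap whenever the gap between the blocks is at most $M_k$. This proves the claim.

Hence $V_{k^*}$ contains an interval of length $W_a(m)$ starting at $\ell+1+t^+_{k^*}$. By~\eqref{eq:gap}, the time $t^*=\ell+1+t^+_{k^*}+2C_3n$ belongs to $V_k$ for $k^*<k\le k^*+n$. Thus $x_i(t^*)\ge1-CN^{-2}$ for all $i$, and $t^*\le CN\le T$.

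We set $u=0$ after $t^*$. By A1 and A3, we have $|g_i(v)-1|\theta^1_{i-1}\le\rho'\theta_i^1|v-1|$ for $v\ge1-c$. For a small constant $c'$, the set $\{x:x_i\ge1-c'\theta_i^1\text{ for all }i\}$ is therefore forward invariant, and $\max_i|x_i-1|/\theta_i^1$ decays exponentially on it. This set contains $x(t^*)$.
\end{proof}

Take $a=\ln T$ and $m=\lceil4C_3\rceil\,\nu(a,n)$. By superadditivity, $W_a(m)\ge4C_3n$, and the upper bound of Theorem~\ref{thm:main} follows. Taking $m=1$ and $a=L$ proves Proposition~\ref{prop:pulse}(ii).

\subsection{The Lower Bounds}
We now take $N=\lceil CT\rceil$ with a large constant $C$. Let $u$ switch the loop by time $T$, and put $E=\|u\|_1$. We may assume that $E\le n$, since both lower bounds are trivial otherwise.

\begin{proof-of}{Theorem~\ref{thm:main}}
Only the lower bound remains. We cover the trajectory by intervals that move and merge, and we charge their growth to the input.

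\emph{Step 1: unrolling the loop.} Let $y_0=0$ and $y_k=G_ky_{k-1}+1_{k\equiv1}\tilde u$. Comparing with~\eqref{eq:int}, we get $|x_k(t)-y_k(t)|\le B(B^2t)^k/k!$ for $t\ge0$ by induction. By the choice of $N$,
\begin{equation}\label{eq:high}
y_k(T)\ge1/4\quad\text{for }N-n<k\le N .
\end{equation}
Let $f(t)=\int e^{-\kappa|t-s|}u(s)\,ds$. Then $\tilde u\le f\le E$ and $\sum_{s\in\Z}f(s)\le CE$. Put
\[
f_0=0,\quad f_k=\rho'f_{k-1}+1_{k\equiv1}Bf,\quad\eta_k=f_k+\eta_* .
\]
Each $\ln\eta_k$ is $\kappa$-Lipschitz, and $\eta_k\le\varepsilon^{-1/4}$. With $\langle k\rangle=(k-1)\bmod n$, we have
\begin{equation}\label{eq:fk}
f_k\le C(\rho')^{\langle k\rangle}f .
\end{equation}

\emph{Step 2: the intervals.} Let $U_0=\emptyset$. For $k\le N$, we obtain $U_k$ from $U_{k-1}$ by three kinds of operations.
\begin{itemize}
\item \emph{Move} each component $I$ with $|I|>\ell$ by~\eqref{eq:move}, where $\sigma_I=C_1\min\{\delta,\sup_I\eta_{k-1}\}$. Discard the other components.
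\item Add a \emph{seed} $[s-2\ell-1,s+2\ell+1]$ for each $s\in\Z$ with $f_k(s)\ge\delta/6$.
\item \emph{Merge} intersecting intervals, two at a time.
\end{itemize}
If $\eta_k(t)>\delta$, then $f_k(\fl t)\ge\delta/6$, so $t$ is deep in $U_k$. By Lemma~\ref{lem:step} and induction, $y_k$ is $(k,U_k,\eta_k)$-bounded.

The ancestors of any interval in this construction, including the interval itself, form a tree whose leaves are seeds. We attach four quantities to the interval. Its \emph{history} is the set of pairs $(i,t)$ such that $t$ lies in an ancestor at stage $i$. Its \emph{spread} is the diameter of the set of numbers $t-t_i^-$ over the history. Its \emph{weight} $\omega\ge1$ is the number of seeds in the tree plus the sum of $2\sigma_I$ over all moves in the tree. Its \emph{birth stage} is, for a seed, the stage at which it is added. The birth stage is kept in a move and is inherited from the heavier interval in a merge, with ties broken arbitrarily.

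\emph{Step 3: some interval has spread at least $c_0n$.} Let $N-n<k\le N$. By~\eqref{eq:high}, either $T$ is deep in $U_k$ or $Y_k[U_k](T)\ge1/4-B\delta>\varepsilon$. In both cases $T$ lies in the core of a component. That component is longer than $\ell$ and still contains $T$ after it is moved. Hence the history of the component of $U_N$ containing $T$ includes $(k,T)$ for all these $k$. The claim follows from~\eqref{eq:lap}.

\emph{Step 4: one such interval has weight at most $CE$.} For an interval, let $\Phi$ be the sum of $f_i(s)$ over the pairs $(i,s)$ of its history with $s\in\Z$. Its tree has at most $6\Phi/\delta$ seeds. The ancestors moved from a given stage $i$ are disjoint, and there are no more of them than seeds. Each satisfies
\[
\sigma_I\le3C_1\sum_{s\in I\cap\Z}f_i(s)+C_1\eta_* .
\]
Since $2C_1\eta_*N\le1$, we get $\omega\le C\Phi$.

If the spread is less than $c_0n$, then by~\eqref{eq:lap} the history cannot contain two pairs $(i,s)$ and $(i',s)$ with $i\ne i'$ and $i\equiv i'$. In this case~\eqref{eq:fk} gives $\Phi\le CE$, so $1\le\omega\le CE$.

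Consider the first interval in the construction with spread at least $c_0n$. It is not a seed, because $T\le e^{n/C}$. Its one or two predecessors have weight at most $CE$, and a move adds at most $2C_1\delta$. Hence its weight is at most $CE$ as well.

\emph{Step 5: the recursion bounds the spread.} By~\eqref{eq:fk} and $E\le n$, seeds appear only at stages $j$ with $\langle j\rangle\le C\ln n$. For such $j$, Lemma~\ref{lem:front}(ii) and~\eqref{eq:add} give
\begin{equation}\label{eq:birth}
|S_i-S_j-S_{i-j}|\le a/2-1\quad\text{for all }i\ge j,
\end{equation}
where $a$ is a large constant multiple of $\ell$. We also require $a\ge8\ell+4$. For real $\omega\ge1$, let
\[
\bar\Lambda(\omega)=\Lambda_a(\fl\omega)+\omega-\fl\omega,\quad
\bar W(\omega)=W_a(\fl\omega)+\omega-\fl\omega .
\]
Both $\bar\Lambda(\omega)-\omega$ and $\bar W(\omega)-\omega$ are nondecreasing. We prove by induction along the construction that an interval $I$ at stage $k$, with weight $\omega$ and birth stage $j$, satisfies
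\begin{gather}
|I|\le\bar\Lambda(\omega)-a/2+S_k-S_j,\label{eq:a}\\
|I|\le W_a(\fl\omega),\label{eq:b}\\
0\le(\max I-t_k^-)-(t-t_i^-)\le\bar W(\omega)\label{eq:c}
\end{gather}
for all $(i,t)$ in its history.

Inequality~\eqref{eq:a} holds for a seed. A move adds $S_k-S_{k-1}+2\sigma_I$ to the length and $2\sigma_I$ to the weight, so it preserves~\eqref{eq:a}. If $I_1$ and $I_2$ merge and $\omega_1\ge\omega_2$, then $|I|\le|I_1|+W_a(\fl{\omega_2})$ by~\eqref{eq:b}. Lemma~\ref{lem:rec}(i) gives $\bar\Lambda(\omega_1)+W_a(\fl{\omega_2})\le\bar\Lambda(\omega_1+\omega_2)$, and~\eqref{eq:a} follows.

To prove~\eqref{eq:b}, note that at each stage $i\in[j,k]$ the interval $I$ has an ancestor with birth stage $j$ and weight at most $\omega$. This ancestor has nonnegative length, so~\eqref{eq:a} and~\eqref{eq:birth} give $S_{i-j}\ge-\Lambda_a(\fl\omega)$. Therefore $S_{k-j}\le H(\Lambda_a(\fl\omega))$. Using~\eqref{eq:a} and~\eqref{eq:birth} once more, we obtain~\eqref{eq:b}.

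For the points of $I$ itself, \eqref{eq:c} follows from~\eqref{eq:b}. A move increases $\max I-t_k^-$ by $\sigma_I$ and the weight by $2\sigma_I$, so it preserves~\eqref{eq:c} for the earlier points. In a merge, $0\le\max I-\max I_1\le|I_2|\le W_a(\fl{\omega_2})$. By superadditivity, $\bar W(\omega_1)+W_a(\fl{\omega_2})\le\bar W(\omega_1+\omega_2)$. This proves~\eqref{eq:c} on the history of $I_1$, and the same argument applies to $I_2$.

\emph{Step 6: conclusion.} By~\eqref{eq:c}, the interval found in Step 4 has $W_a(\lceil\omega\rceil)\ge c_0n$. Lemma~\ref{lem:rec}(i) gives $\nu(a,n)\le2\lceil1/c_0\rceil\lceil\omega\rceil\le CE$. Finally, $\ln T\le a\le\min\{n,C\ln T\}$, so $\nu(\ln T,n)\le C\nu(a,n)$ by Lemma~\ref{lem:rec}(i) and (ii).
\end{proof-of}

\begin{proof-of}{Proposition~\ref{prop:pulse}(i)}
Let $u$ be a switching pulse. By Step 3 there is at least one seed. Since $f\le2\mu/\kappa$, this forces $\mu\ge c$, and hence $\tau\le CE$. By~\eqref{eq:fk}, $f_k(t)\le\eta_*$ unless $\langle k\rangle\le C\ell$ and $t$ is within $C\ell$ of $[0,\tau]$.

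We repeat Step 2 with a different rule. At each stage $j\equiv1$ we add the single seed $[-b,\tau+b]$, and we always move with $\sigma_I=1/(2N)$. If $b$ is a large constant multiple of $\ell$, every $t$ with $f_k(t)>\eta_*$ is deep in the descendant of the latest seed. Hence Lemma~\ref{lem:step} and Step 3 still apply.

Let $L=\tau+3b$. As long as no merge has occurred, an interval born at stage $j$ has length $\tau+2b+S_k-S_j+(k-j)/N$ at stage $k$. As in the proof of~\eqref{eq:b}, this is at most $L+H(L)$. Its right end is $\tau+b+t_k^--t_j^-+(k-j)/(2N)$. If $L+H(L)<c_0n-2$, then by~\eqref{eq:lap} no merge ever occurs, and every spread is less than $c_0n$. This contradicts Step 3.
\end{proof-of}

\begin{proof-of}{Corollary~\ref{cor:recip}}
By Lemma~\ref{lem:forget}, the delay mismatch of the reverse problem is within $C\le\ln T$ of $-S$. By Lemma~\ref{lem:rec}(iii) and (v), the product of the two pulse counts is at least $n/(4\ln T)$. It remains to apply Theorem~\ref{thm:main}.
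\end{proof-of}

\section{Applications}\label{s:app}

\subsection{Switching in the Generalized Repressilator}
For even $n$, consider the model used in~\cite{sme}, with parameters $p_i=(p_{i1},\dots,p_{i5})$ that may vary from gene to gene:
\begin{equation}\label{eq:gr}
\dot\xi_i=\frac{p_{i1}}{1+(\xi_{i-1}/p_{i2})^{p_{i3}}}+p_{i4}-p_{i5}\xi_i .
\end{equation}
We write the right side as $p_{i5}(F_{p_i}(\xi_{i-1})-\xi_i)$. Let the $p_i$ belong to a compact set $\cP\subset(0,\infty)^5$ on which $p_3>1$, and let $\xi_{\min}=\min_\cP p_4/p_5$.

\begin{defn}
The set $\cP$ has \emph{a noise margin} if there are levels $\xi_{\min}<\xi_{\rm l}<\xi_{\rm h}$ such that $F_p(\xi_{\rm l})>\xi_{\rm h}$ and $F_p(\xi_{\rm h})<\xi_{\rm l}$ for all $p\in\cP$, and $K_{\rm l}K_{\rm h}<1$. Here $K_{\rm l}$ and $K_{\rm h}$ are the maxima of $|F_p'|$ over $p\in\cP$ on the low zone $[\xi_{\min},\xi_{\rm l}]$ and on the high zone $[\xi_{\rm h},\infty)$, respectively.
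\end{defn}

For example, let $p_1\in[35,45]$ and $(p_2,\dots,p_5)=(1,2,1,1)$, which includes the nominal value $p_1=40$ of~\cite{sme}. The levels $\xi_{\rm l}=1.2$ and $\xi_{\rm h}=15$ give a noise margin, with $K_{\rm l}=22.5$ and $K_{\rm h}<0.027$.

With a noise margin, \eqref{eq:gr} has two equilibria in which low and high genes alternate. We switch in one direction by adding $u\ge0$ to the equation of gene $1$, and in the other by adding it to that of gene $2$. After an affine change of each coordinate, both problems satisfy A1--A3 with constants that depend only on $\cP$ (Appendix~\ref{app:hill}). From now on, constants may depend on $\cP$.

We need a version of the delay mismatch that does not involve the rest of the loop. Consider the open chain of genes $j+1,\dots,k$, at rest for $t<0$, and let $\xi_j$ jump between $\xi_{\rm l}$ and $\xi_{\rm h}$ at $t=0$. Let $t^\uparrow$ and $t^\downarrow$ be the times at which $\xi_k$ crosses $(\xi_{\rm l}+\xi_{\rm h})/2$ after an upward and a downward jump. We set $X_{j,k}=(-1)^j(t^\uparrow-t^\downarrow)$, $X_{j,j}=0$ and $X_k=X_{0,k}$.

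\begin{lem}\label{lem:X}
Let $\cP$ have a noise margin.\\
(i) $|X_{j,k}-(S_k-S_j)|\le C$ for $0\le j\le k\le n$.\\
(ii) For $j<i\le k$, raising $p_{i1}$ by $h$ within $\cP$ increases $(-1)^{i+1}X_{j,k}$ by at least $ch$.\\
(iii) If the $p_i$ are independent and identically distributed, then $|\Ex X_{j,k}|\le C$.
\end{lem}
\begin{proof}
(i) In normalized coordinates, the jump takes values in $[0,1]$, and the crossing level lies in $[\zeta,1-\zeta]$ for a constant $\zeta>0$. Since $K_{\rm l}K_{\rm h}<1$, after a bounded number of genes the two limits of the response are within $\delta_0/2$ of the equilibrium values. The response of these genes settles exponentially fast, uniformly over $\cP$. Hence Lemma~\ref{lem:forget} applies with $R\le C$. For shorter chains, both $X_{j,k}$ and $S_k-S_j$ are bounded.

(ii) Since $\xi_{i-1}$ is bounded, $\xi_i(t)$ increases by at least $c'h$ at all times. Since $|\dot\xi_i|\le C$, the new $\xi_i$ dominates the old one shifted in time by $\pm ch$. By monotonicity of the later genes, the crossing is advanced by at least $ch$ in the experiment where $\xi_i$ rises, and delayed by at least $ch$ in the other one.

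(iii) The variable $X_{j+1,k+1}$ has the law of $-X_{j,k}$. By (i), applied in a sufficiently long loop, it differs from $X_{j,k}$ by at most $C$.
\end{proof}

For identical genes, (i) and (iii) show that $S$ is bounded. Theorem~\ref{thm:main} then gives $\cE(T)\ge cn/\ln T$, while $\cE_{\rm p}(T)\le Cn$ for every loop by Proposition~\ref{prop:pulse}(ii). So one pulse is optimal up to a logarithmic factor for the symmetric model, in our range of deadlines. Moderate heterogeneity changes this conclusion.

\begin{cor}\label{cor:worst}
For all large even $n$, there is a repressilator with $p_{i1}\in\{35,40,45\}$ and $(p_{i2},\dots,p_{i5})=(1,2,1,1)$ such that $\cE(n^2)\le C\ln n$ and $\cE_{\rm p}(n^2)\ge cn$.
\end{cor}
\begin{proof}
Fix a small $\vartheta>0$. Let $p_{i1}$ be $40$ for even $i$, $45$ for odd $i\le\vartheta n$, and $35$ for the other odd $i$. We compare with identical genes by Lemma~\ref{lem:X}. This gives $ck-C\le S_k\le Ck$ for $k\le\vartheta n$, and $S_k-S_j\le C-c(k-j)$ for $\vartheta n\le j\le k\le n$.

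For small $\vartheta$ we get $S_n\le-cn/2$. By~\eqref{eq:add}, it follows that $c\vartheta n-C\le H(L)\le C\vartheta n+C$ for all $L\ge C$. The lower bound shows that $\nu(2\ln n,n)$ is bounded. For small $\vartheta$, the upper bound and Proposition~\ref{prop:pulse}(i) give $\cE_{\rm p}(n^2)\ge cn$.
\end{proof}

This loss is the largest possible up to the logarithm, since $\cE\ge c$ and $\cE_{\rm p}\le Cn$ for every loop.

\subsection{Repressilators with Random Parameters}
\begin{thm}\label{thm:random}
There is an absolute constant $\chi\in[1/4,0.365)$ with the following property. Let $\cP$ have a noise margin. Let $p_1,p_2,\dots\in\cP$ be independent and identically distributed, and suppose that $p_{i1}$ is not almost surely a function of $(p_{i2},\dots,p_{i5})$. Let $T=n^s$ with $s>1$ fixed. Then, in probability as the even number $n$ tends to infinity,
\begin{align*}
\frac{\ln\min\{\cE(T),\cE^-(T)\}}{\ln n}&\to\chi+\max\{0,\tfrac32-s\},\\
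\frac{\ln\max\{\cE(T),\cE^-(T)\}}{\ln n}&\to\chi+\tfrac12 .
\end{align*}
With probability tending to one, the best single pulse in the costly direction has energy of order $n$. In the cheap direction, its energy is of order $n$ if $s<3/2$, and is $n^{1/2+o(1)}$ if $s>3/2$.
\end{thm}
\begin{proof}
For a path $P$ that starts at zero and is unbounded below, let $Z^P(a,b)=\ln\nu(a,b)$, computed from $P$ with infinite horizon. Parts (i)--(iii) of Lemma~\ref{lem:rec} hold for such paths, in discrete or continuous time, with the same proofs. Linear interpolation and time changes do not affect $Z^P$.

\emph{Step 1: the exponent.} Let $\sB$ be a standard Brownian motion. The array $Z^\sB(9^i,9^j)$, $0\le i<j$, has bounded nonnegative entries and is subadditive by Lemma~\ref{lem:rec}(ii). It is stationary under Brownian scaling, which is ergodic. Kingman's subadditive ergodic theorem~\cite{kingman} gives a constant $\chi$ such that
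\begin{equation}\label{eq:chi}
\frac{Z^\sB(1,9^j)}{j\ln9}\to2\chi\ \text{ in }L^1,\qquad
2\chi\le\frac{\Ex Z^\sB(1,9)}{\ln9}.
\end{equation}
We have $\Lambda_1(m)\ge m+(m-1)H(1)$. By the gambler's ruin formula, $H(1)\ge x$ with probability $1/(1+x)$. Hence $\nu(1,9)\le m$ with probability at least $(m-1)/8$ for $m=2,\dots,9$. It follows that $2\chi\le\ln(9!)/(8\ln9)<0.73$.

\emph{Step 2: transfer to $X$.} In Appendix~\ref{app:clt} we show that $X/R$ converges in law to $\sB$ as $R\to\infty$, after a linear time change. In particular, $X$ is almost surely unbounded in both directions. Fix $K=9^j$. We can couple the paths so that, with probability tending to one, $X/R$ and $\sB$ stay within distance $1$ until both have dropped below $-K$. On this event, $|Z^X(R,KR)-Z^\sB(1,K)|\le\ln2$ by Lemma~\ref{lem:rec}(i) and (iii). Both variables lie in $[0,\ln K]$, so~\eqref{eq:chi} gives
\[
\limsup_{R\to\infty}\Ex\bigl|Z^X(R,KR)-2\chi\ln K\bigr|=o(\ln K)
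\]
as $K\to\infty$. By Lemma~\ref{lem:rec}(ii), $Z^X(1,K^q)$ differs from $\sum_{i<q}Z^X(K^i,K^{i+1})$ by at most $q\ln8$. We let $q\to\infty$ and then $K\to\infty$, and use monotonicity in $b$. This yields
\begin{equation}\label{eq:ZX}
Z^X(1,b)/\ln b\to2\chi\quad\text{in }L^1\text{ as }b\to\infty .
\end{equation}
The same holds for $-X$.

\emph{Step 3: closing the loop.} Fix a small $\zeta>0$ and let $b_\pm=n^{1/2\pm\zeta}$. By Lemma~\ref{lem:X}(i) and Appendix~\ref{app:clt}, with probability tending to one,
\[
|S_n|\ge b_-,\qquad 2b_-<M_n,D_n\le b_+/2 .
\]
On this event, $H$ on $[0,b_-]$ is determined by the first lap, where $|S-X|\le C$. By~\eqref{eq:ZX} and Lemma~\ref{lem:rec}, we get $\nu(\ln T,b_-)=b_-^{2\chi+o(1)}$ in probability, for both $S$ and $-S$. Also, $1\le\nu(b_-,b_+)\le\lceil n^{2\zeta}\rceil$.

Suppose that $S_n>0$; the other case exchanges the two directions. By~\eqref{eq:add}, $S_{qn+k}=q(S_n+O(1))+S_k$ for $0\le k<n$. Hence $S$ never drops below $-b_+$, and on $[b_+,\infty)$ the function $H$ is a constant of size $n^{s-1/2+O(\zeta)}$. Therefore
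\[
\nu(b_+,n)=n^{\max\{0,3/2-s\}+O(\zeta)} .
\]
For $-S$, the bridging function is at most $b_+$, so $\nu^-(b_+,n)$ is of order $n^{1/2-\zeta}$. The mismatch of the reverse problem is within $C$ of $-S$. We multiply the three pulse counts by Lemma~\ref{lem:rec}(ii), apply Theorem~\ref{thm:main}, and let $\zeta\to0$. This proves both limits. For $s=2$, Corollary~\ref{cor:recip} then gives $2\chi+1/2\ge1$, that is, $\chi\ge1/4$.

\emph{Step 4: single pulses.} Take $\zeta$ small. In the costly direction, and in the cheap one if $s<3/2$, the bridging function is $o(n)$. Proposition~\ref{prop:pulse} then shows that $\cE_{\rm p}$ is of order $n$. In the cheap direction with $s>3/2$, we have $H(b_-)\le b_+=o(n)$ and $H(b_+)/n\to\infty$. Hence $cb_-\le\cE_{\rm p}\le Cb_+$.
\end{proof}

\section{Conclusion}

For long loops of first-order sigmoidal stages with uniformly stable equilibria, we reduced minimum-energy switching over all control signals to a scalar recursion, up to a logarithmic factor. In the range of deadlines that we cover, a single pulse is nearly optimal when the genes of a repressilator are identical. It loses a power of $n$ when they are random, while trains of pulses of one fixed magnitude remain nearly optimal. Three questions remain open: the removal of the factor $\ln T$, the exact value of $\chi$, and the extension to stages with several internal states.

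\appendices

\section{Properties of the Recursion}\label{app:rec}

\begin{proof-of}{Lemma~\ref{lem:rec}}
(i) The first inequality is~\eqref{eq:rec}. The other inequalities follow from it, since $H$ is nonnegative and nondecreasing. Computing $\Lambda_a(m)$ for $m\le\nu(a,b)$ only requires $H$ at points $\Lambda_a(j)\in[a,b)$.

(ii) Let $m_0=\nu(a,b)$. Induction on $m$ gives $\Lambda_a(m_0m)\ge\Lambda_b(m)$, which proves the upper bound. In the same way, $\Lambda_b(2m)\ge\Lambda_{2b}(m)$.

For the lower bound, we may assume that $m_0\ge2$. Let $h=m_0/4$ and, for real $x\ge1$,
\[
\Gamma(x)=\Lambda_{2b}(\fl x)+b\,(x-\fl x-1).
\]
Then $b\le\Gamma(x)\le\Lambda_{2b}(\fl x)$, the function $\Gamma(x)-bx$ is nondecreasing, and $\Gamma(x)+W_{2b}(\fl y)\le\Gamma(x+y)$ for $1\le y\le x$.

We claim that $\Lambda_a(m)\le\Gamma(m/h)$ for all integers $m\ge h$. This is clear for $m<m_0$. Let $m\ge m_0$ and let $j$ be optimal in~\eqref{eq:rec}, so that $\Lambda_a(m)=W_a(j)+\Lambda_a(m-j)$. By induction, the claim holds for $m-j\ge h$. If $j\ge h$, it also holds for $j$, which gives $W_a(j)\le W_{2b}(\fl{j/h})$. If $j<h$, put $q=\fl{(m_0-1)/j}\ge4h/j-1$. Then
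\[
b>\Lambda_a(qj)\ge(q-1)W_a(j)\ge(h/j)\,W_a(j),
\]
so $W_a(j)\le bj/h$. In both cases the claim follows from the properties of $\Gamma$. For $m=\nu(a,b')$ we obtain $b'\le\Lambda_{2b}(\fl{m/h})\le\Lambda_b(2\fl{m/h})$. Hence $\nu(b,b')\le8m/m_0$.

(iii) Let primes refer to the modified sequence. Then $H'(L+a)\ge H(L)-a$. By induction, $\Lambda'_{2a}(m)\ge\Lambda_a(m)+a$, and therefore $\Lambda'_a(2m)\ge\Lambda_a(m)$. The roles of the two sequences are symmetric.

(iv) Call a block proper if it is not the whole convex hull. We show by induction on $m$ that the length $L$ of every proper $x$-block satisfies $H(L)>x$. Let $A_m$ be formed from $A_j$ and $A_{m-j}$. If $H(\Lambda_a(j))>x$, each block is a proper block of one part or the hull of one part, and in the latter case $L\ge\Lambda_a(j)$. If $H(\Lambda_a(j))\le x$, each proper block contains a proper block of one part. In all cases $H(L)>x$.

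For a proper $M_{k-1}$-block, there is thus an index $k'$ with $D_{k'}\le L$ and $S_{k'}>M_{k-1}$. Then $k'\ge k$, so $L\ge D_k$. The whole hull has length $\Lambda_a(m)\ge D_{k^*}\ge D_k$. Finally, $M_{k^*}=H(\Lambda_a(m))$, so no $M_{k^*}$-block is proper.

(v) Let $m=\nu(a,b)$, $\hat M_k=\max\{a,M_k\}$ and $\hat D_k=\max\{a,D_k\}$. Let $\Sigma_k$ be the sum of $L+\hat M_k$ over the $M_k$-blocks of $A_m$, where $L$ is the length of the block. Then $\Sigma_0\le2am$. Joining two blocks across a gap of length at most $M_k$ does not increase this sum. By (iv), for $1\le k\le k^*$,
\[
\Sigma_k\le\Sigma_{k-1}\,\frac{\hat D_k+\hat M_k}{\hat D_k+\hat M_{k-1}} .
\]
Define $m^-$ and $\Sigma_k^-$ in the same way from $-S$, which exchanges $M$ and $D$. At each step at most one of $\hat M$ and $\hat D$ changes, so the product of the two bounds telescopes. Let $k$ be the smaller of the two indices $k^*$, say the one for $S$. Then
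\[
\Sigma_k\Sigma_k^-\le2a\,mm^-(\hat M_k+\hat D_k).
\]
By (iv), $\Sigma_k\ge\Lambda_a(m)\ge b$ and $\Sigma_k^-\ge\hat M_k+\hat D_k$. The result follows.
\end{proof-of}

\section{The Repressilator Satisfies A1--A3}\label{app:hill}

With a noise margin, each $F_p$ maps the low zone into the high zone and conversely. Two consecutive maps contract each zone by the factor $K_{\rm l}K_{\rm h}<1$. Hence there is an equilibrium $\xi^0$ with odd genes low and even genes high, and an equilibrium $\xi^1$ with the opposite pattern.

The coordinates $x_i=(\xi_i-\xi_i^0)/(\xi_i^1-\xi_i^0)$ bring~\eqref{eq:gr} to the form~\eqref{sys}. They multiply $u$ by a factor between two positive constants. Trajectories satisfy $\xi_i\ge\xi_{\min}$, so we may make $F_p$ constant below $\xi_{\min}$. Assumption A1 then holds by compactness. Assumption A3 holds with $\rho=\sqrt{K_{\rm l}K_{\rm h}}$. Indeed, we can take $\theta_i^j|\xi_i^1-\xi_i^0|$ equal to $\sqrt{K_{\rm l}}$ if gene $i$ is high at $\xi^j$, and to $\sqrt{K_{\rm h}}$ if it is low.

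Assumption A2 is a quantitative form of the classical fact that maps with negative Schwarzian derivative expand cross-ratios~\cite{demelo}. The function $F_p$ is a M\"obius transformation of $\xi^{p_3}$, so its Schwarzian derivative is $(1-p_3^2)/(2\xi^2)$. Hence $g=g_i$ satisfies
\[
Sg=g'''/g'-\tfrac32(g''/g')^2\le-c\quad\text{on }[0,1].
\]
Fix $v\in(0,1)$ and let $w(s)=(g(s)-g(v))/\sqrt{g'(s)g'(v)}$. Then $w''=-\frac12(Sg)w$, $w(v)=0$ and $w'(v)=1$, so $|w(s)|\ge|s-v|+c|s-v|^3$. The function
\[
Q(s)=\frac{g'(v)}{g(v)-g(s)}-\frac1{v-s}
\]
extends continuously to $s=v$, and $Q'(s)=w(s)^{-2}-(s-v)^{-2}\le-c$. With $z=g(v)$, the inequality $Q(0)-Q(1)\ge c$ reads
\[
\frac{g'(v)}{z(1-z)}\ge\frac1{v(1-v)}+c .
\]
Since $v(1-v)\ge cz(1-z)$, this is A2 for a suitable $B$. The reverse switch is the same problem with the genes numbered from gene $2$.

\section{An Invariance Principle for the Delay Mismatch}\label{app:clt}

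Assume the premise of Theorem~\ref{thm:random}. Constants may now also depend on the law of $p_i$. By Lemma~\ref{lem:X}(i),
\begin{equation}\label{eq:Xadd}
|X_{i,k}-X_{i,j}-X_{j,k}|\le C,\qquad|X_{k-1,k}|\le C .
\end{equation}
Hence changing one $p_i$ changes $X_{j,k}$ by at most $C$. By McDiarmid's inequality~\cite{mcdiarmid}, the probability that $|X_{j,k}-\Ex X_{j,k}|\ge x$ is at most $2e^{-cx^2/(k-j)}$. In particular, $\Ex|X_k-\Ex X_k|^4\le Ck^2$.

The centered variables $\Ex[X_k|p_i]-\Ex X_k$ are projections of $X_k$ onto mutually orthogonal subspaces. Together with Lemma~\ref{lem:X}(ii), this gives
\begin{align*}
\Var X_k&\ge\sum_{i=1}^k\Var\Ex[X_k|p_i]\\
&\ge c\sum_{i=1}^k\Ex\Var(p_{i1}|p_{i2},\dots,p_{i5})\ge c'k .
\end{align*}

For large $R$, let $b$ be an even integer closest to $R^{4/3}$, and let $v_R=\Var(X_b)/b$, which lies between two positive constants. The variables $X_{qb,(q+1)b}$, $q\ge0$, are independent and identically distributed. Fix $t>0$. For $k\le tR^2/v_R$, the variable $X_k$ differs from the sum of the centered complete blocks by $O(R^{2/3})$ plus one incomplete block, by~\eqref{eq:Xadd} and Lemma~\ref{lem:X}(iii). By the tail bound, all incomplete blocks are $O(R^{2/3}\ln R)$ with probability tending to one.

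The fourth moment bound implies Lindeberg's condition. Under this condition, the normalized partial sums of a triangular array of independent centered variables converge in law to Brownian motion~\cite{prokhorov}. Therefore $R^{-1}X_{\fl{tR^2/v_R}}$ converges in law to $\sB_t$, uniformly on compact time intervals.

\end{document}
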